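# PREDICTING A PERCOLATION CROSSING TAKES A NEARLY LINEAR NUMBER OF LINEAR THRESHOLD ELEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Colour the $N$ hexagonal pixels of a square retina by fair coin tosses, and ask whether the black pixels join the left edge to the right edge. We prove that a linear threshold machine with $o(N/\log N)$ elements answers correctly with probability $1/2+o(1)$, whatever its weights and whatever computation follows them.

If each threshold is randomly displaced on the scale of a fixed fraction of the standard deviation of its sum, the same holds for $o(N)$ elements, which is optimal. It also holds for every linear sketch of entropy $o(N)$, over any abelian group.

When the terms of the sums are arbitrary features of diameter $\ell=o(\sqrt N)$, these statements hold with $N/\ell^2$ in place of $N$. For every such $\ell$, the bound for sketches is sharp up to a constant and the bound for exact thresholds is sharp up to logarithmic factors.

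## 1. Introduction

A *linear threshold machine*, as defined by Abelson [1], is an unrestricted computer that learns about a figure only through $r$ linear threshold elements, chosen in advance. The number $r$ is its *rank*. Every layered network whose first layer consists of $r$ threshold units is such a machine. Continuing the work of Minsky and Papert [10], Abelson showed that bounded rank does not suffice to recognize connectedness. He ended with the conjecture that general pattern recognition requires an ability to concentrate on local detail and to assemble it flexibly.

The arguments of [1] and [10] defeat a machine with specially built figures. They leave open whether a small machine might be right about most figures, or at least do better than chance. We take up that question here.

A random figure is almost never connected, so the meaningful predicate is whether it *connects two opposite edges* of the retina. This is the crossing event of critical percolation, and its probability tends to $1/2$ [15]. A device that may choose where to look next can decide it from $N^{7/8+o(1)}$ of the $N$ pixels on average, by following the boundary between black and white [13, 16].

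We show that a linear threshold machine needs rank of order at least $N/\log N$ to gain any fixed advantage over guessing, although each of its elements sees the whole retina. We also allow the elements to be diameter-limited perceptrons, which sum arbitrary features of diameter $\ell$. The required rank is then $N/\ell^2$, up to logarithmic factors. This covers a convolutional network with receptive field $\ell$ and any number of channels, followed by a fully connected threshold layer, followed by any computation.

Two earlier results are closest to ours.

* Benjamini, Kalai and Schramm [2] proved that crossing is noise sensitive and asymptotically uncorrelated with any *one* weighted majority. The sharp noise sensitivity theorem of Garban, Pete and Schramm [5], combined with Peres's stability bound [12], extends this to rank $N^{3/16-o(1)}$. This is the best previous bound known to us.
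* Galicza and Pete [4], answering a question of Benjamini, proved that no fixed set of $o(N)$ *individual pixels* predicts crossing. Our theorem replaces the pixels by arbitrary linear measurements of total entropy $o(N)$.

Symmetry and noise sensitivity cannot by themselves give our bounds. The tribes function of $k$ disjoint block majorities is monotone, transitive and noise sensitive as $k\to\infty$. Yet it has rank at most $k$, however slowly $k$ grows.

Lower bounds for binary linear sketches are known for recursive majority [8], and for a connectivity problem on a special bipartite graph [3]. The use of communication arguments against threshold elements goes back to [7, 11]. An argument that applies to all interactive protocols cannot work here, because boundary following is a cheap interactive protocol.

Section 2 defines the machines and states the Crossing Theorem. Section 3 proves our main tool, the Masking Theorem. It applies to any predicate in which parts of a figure can make other parts irrelevant, and it replaces an arbitrary short message by the inspection of a few regions. Section 4 lists the results we take from percolation theory, chiefly from [5]. Section 5 shows that inspecting a few regions does not help, even if they are chosen with knowledge of most of the figure. Section 6 deduces the Crossing Theorem and a memory bound for streaming. Section 7 gives the matching constructions.

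## 2. Machines and Clues

Tile the plane with closed regular hexagons, called *pixels*, whose centres form the triangular lattice of spacing 1. Distances between pixels are measured between centres, in the maximum norm. The retina $R$ consists of the $N\asymp L^2$ pixels that meet the square $[0,L]^2$.

Let $X$ colour every pixel of the plane black or white, independently and fairly. Write $X_W$ for its restriction to a set $W$. Put $f(X)=1$ if the black region contains a path inside the square from its left side to its right side, and $f(X)=-1$ otherwise.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A *local sum of diameter $\ell$*, with values in an abelian group, is a function
$$T(X)=\sum_W t_W(X_W),$$
where $W$ ranges over subsets of $R$ of diameter at most $\ell$ and the functions $t_W$ are arbitrary. The sets $W$ are called *windows*.

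A *threshold element of diameter $\ell$* is a predicate $\mathbf 1[T>\theta]$, where $T$ is a real local sum of diameter $\ell$. A *machine of rank $r$ and diameter $\ell$* is an arbitrary function of $r$ such elements.

The case $\ell=1$ includes all linear sketches and all linear threshold machines.

**Definition 2.2.** The *clue* in a random variable $Y$ is
$$\operatorname{cl}(Y)=\operatorname{Var}\big(\mathbf E[f\mid Y]\big).$$

Up to normalization, this is the notion used in [4, 5]. Passing to a function of $Y$ cannot increase it. By Cauchy–Schwarz, any guess based on $Y$ equals $f$ with probability at most
$$\max\{\mathbf P[f=1],\mathbf P[f=-1]\}+\tfrac12\sqrt{\operatorname{cl}(Y)} .$$

**2.3 Crossing Theorem.** *There are absolute constants $c,C>0$ with the following property. Let $1\le\ell\le L$ and $n=(L/\ell)^2$.*

*(a) If $T$ is a local sum of diameter $\ell$, with values in any abelian group and with entropy $H$, then*
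$$\operatorname{cl}(T)\le C\Big(\frac{H+1}{n}\Big)^c .$$

*(b) If $\Phi=(\mathbf 1[T_j>\theta_j])_{j\le r}$ consists of $r\ge1$ threshold elements of diameter $\ell$, then*
$$\operatorname{cl}(\Phi)\le C\Big(\frac{r\log(2n)}{n}\Big)^c .$$

*(c) With $T_j,\theta_j$ as in (b), let $0<\sigma\le1$, and choose $w_j>0$ with $w_j^2\ge\sigma^2\operatorname{Var}T_j$. Let $\xi_j$ be uniform on $[0,w_j)$, independently of each other and of $X$. Put $\Phi_\xi=(\mathbf 1[T_j>\theta_j+\xi_j])_{j\le r}$. Then*
$$\operatorname{cl}(\xi,\Phi_\xi)\le C\Big(\frac{r\log(2/\sigma)}{n}\Big)^c .$$

In (c) the computer is told the displacements. So, for any weights and fixed $\sigma$, rank $o(n)$ fails for all but a vanishing fraction of the nearby threshold settings.

## 3. Shutters; the Masking Theorem

In this section $f$ may be any $\pm1$-valued function of finitely many fair, independent pixels.

**Definition 3.1.** A *system of $m$ shutters* for $f$ consists of pairwise disjoint sets of pixels $A_1,\dots,A_m$ (the *rings*) and $B_1,\dots,B_m$ (the *cores*), together with functions $Z_i=Z_i(X_{A_i})\in\{0,1\}$. We require that whenever $Z_i=1$, recolouring $B_i$ does not change $f$. The $i$th shutter is then said to be *closed*.

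Write $A$ for the union of the rings, $B$ for the union of the cores, and $D$ for the remaining pixels.

**Definition 3.2.** A *message* is a random variable $M$ such that $X_B$ is independent of $(X_A,X_D,M)$. Its *cost* is the conditional mutual information $I(M;X_A\mid X_D)$.

The sender sees everything except the cores. The receiver sees the message and everything except the rings.

We use Marton's transport inequality [9]. If $\pi$ is a product measure on $\{0,1\}^m$ and $\pi'$ is any probability measure there, then they have a coupling with expected Hamming distance at most
$$\sqrt{\tfrac m2\,\mathrm{KL}(\pi'\,\|\,\pi)} .$$

**3.3 Masking Theorem.** *Let $M$ be a message of cost at most $H$. There are random sets $\mathcal U\subseteq\mathcal F\subseteq\{1,\dots,m\}$ such that:*

1. *$\mathcal F$ is independent of $X$ and has the law of $\{i:Z_i=1\}$;*
2. *$X_B$ is independent of $(X_A,X_D,\mathcal F,\mathcal U)$;*
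3. *$\mathbf E|\mathcal U|\le\sqrt{mH/2}$;*
4. *if $V$ is the union of the cores indexed by $\mathcal F\setminus\mathcal U$, then*
$$\operatorname{cl}(M,X_B,X_D)^2\le\operatorname{cl}(\mathcal F,\mathcal U,X_{V^c}).$$

The right side describes a simpler observer. A random family $\mathcal F$ of cores is hidden from him. He studies the rest of the figure, and then uncovers a small subfamily $\mathcal U$.

*Proof.* **Step 1: a second figure with the same message.** Given $(M,X_D)$, draw $X'_A$ from the conditional law of $X_A$, using fresh randomness. Put $X'=(X'_A,X_B,X_D)$ and $g=f-\mathbf Ef$.

Given $(M,X_B,X_D)$, the figures $X$ and $X'$ are independent and identically distributed. Therefore
$$\operatorname{cl}(M,X_B,X_D)=\mathbf E[g(X)g(X')]. \tag{3.1}$$

**Step 2: its shutters are nearly independent of the first figure.** The pair $(X'_A,X_D)$ has the law of $(X_A,X_D)$. In particular, $X'_A$ is uniform and independent of $X_D$. So the vector $Z'$ of shutter states in $X'$ has the product law $\pi$ of $(Z_i)$. By data processing,
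$$I(Z';X_A,X_D)\le I(X'_A;X_A\mid X_D)\le I(M;X_A\mid X_D)\le H.$$

Let $\pi_y$ be the law of $Z'$ given $(X_A,X_D)=y$. The last display says that the average of $\mathrm{KL}(\pi_y\|\pi)$ is at most $H$.

For each $y$, use Marton's coupling and fresh randomness to draw from $Z'$ a vector $Z^0$ with conditional law $\pi$. Then $Z^0$ is independent of $(X_A,X_D)$. By Jensen's inequality, its expected distance from $Z'$ is at most $\sqrt{mH/2}$. Set
$$\mathcal F=\{i:Z^0_i=1\},\qquad \mathcal U=\{i\in\mathcal F:Z'_i=0\}.$$

The whole collection $(X_A,X_D,M,X'_A,Z^0)$ is independent of $X_B$. This proves statements 1–3.

**Step 3: the second figure ignores $V$.** Every shutter in $\mathcal F\setminus\mathcal U$ is closed in $X'$. Hence $g(X')$ is a function of
$$(X'_A,\mathcal F,\mathcal U,X_{V^c}).$$

Given these variables, $X_V$ is uniform. The conditional expectation of $g(X)$ is therefore its average $\bar g$ over the colourings of $V$. This average is also $\mathbf E[g(X)\mid\mathcal F,\mathcal U,X_{V^c}]$. Since $\mathbf Eg^2\le1$,
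$$\mathbf E[g(X)g(X')]=\mathbf E[\bar g\,g(X')]\le(\mathbf E\bar g^2)^{1/2}.$$
Together with (3.1), this gives statement 4. ∎

## 4. Facts about Crossings

The *spectral sample* $S_g$ of a $\pm1$-valued function $g$ is the random set of pixels with $\mathbf P[S_g=E]=\hat g(E)^2$, where $\hat g$ is the Fourier–Walsh transform. A set of pixels is *pivotal* if the colours outside it do not determine $g$. We need three standard identities; see [5, §2.3].

* **(F1)** $\mathbf E\big[(\mathbf E[g\mid X_U])^2\big]=\mathbf P[S_g\subseteq U]$.
* **(F2)** $\mathbf P[x\in S_g]=\mathbf P[x\text{ is pivotal}]$. For monotone $g$ this equals $|\hat g(\{x\})|$.
* **(F3)** If the pixels outside $F$ are fixed at random, the spectral sample of the restricted function has, on average, the law of $S_g\cap F$.

From now on $f$ is the crossing function and $S=S_f$. Let $\alpha(\rho)$ be the probability that four paths of alternating colours run from the neighbours of a pixel to distance $\rho$, with $\alpha(\rho)=1$ for $\rho<1$. Put $\mu(\rho)=\rho^2\alpha(\rho)$. Let $B(z,\rho)$ be the set of pixels with centres in $z+[-\rho,\rho)^2$.

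**Theorem 4.1 (known results).** *There are constants $s_0\ge1$ and $0<\eta\le1/2$ for which the following hold.*

**(P1)** *(Russo–Seymour–Welsh.) An annulus of fixed shape and sufficiently large size contains a white circuit around its hole with probability bounded below. In particular, this probability is at least a constant $p_0>0$ for $B(z,9s)\setminus B(z,5s)$ when $s\ge s_0$.*

**(P2)** *([5, §2.2].) For $1\le\rho\le\rho'$,*
$$c(\rho/\rho')^{2-\eta}\le\alpha(\rho')/\alpha(\rho)\le1 .$$

**(P3)** *([5, Theorem 1.1, (1.7), §7.2].) We have $\mathbf E|S|\asymp\mu(L)$ and, for $0<\tau<1$,*
$$\mathbf P[0<|S|<\tau\mu(L)]\le C\tau^{1/2}.$$

**(P4)** *([5, Proposition 4.1; see also (1.10)].) Let $\rho\ge1$, with $L/\rho$ an integer. For $k\ge1$, the probability that $S$ meets exactly $k$ squares of the grid $\rho\mathbb Z^2$ is at most*
$$e^{C\log^2(k+2)}\Big(\frac{L\alpha(L)}{\rho\,\alpha(\rho)}\Big)^2 .$$

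**(P5)** *([5, Propositions 5.2 and 5.3].) Let $s\ge s_0$, let $P=B(z,s)$, and suppose $Q=B(z,3s)$ lies in the square. Let $\Gamma$ be any set of pixels disjoint from $Q$, and put $\lambda=\mathbf P[Q\text{ is pivotal}\mid X_{\Gamma^c}]$. Then for $x,y\in P$,*
$$\mathbf P[x\in S,\ S\cap\Gamma=\emptyset]\ge c\,\alpha(s)\,\mathbf E\lambda^2,$$
$$\mathbf P[x,y\in S,\ S\cap\Gamma=\emptyset]\le C\,\alpha(|x-y|)\,\alpha(s)\,\mathbf E\lambda^2 .$$

We use (P5) through the following second moment calculation, as in [5].

**Lemma 4.2.** *In the setting of (P5),*
$$\mathbf E\lambda^2\le C\,\mathbf P[S\cap P\ne\emptyset,\ S\cap\Gamma=\emptyset]
\qquad\text{and}\qquad
\mathbf E|S\cap P|^2\le C\mu(s)\,\mathbf E|S\cap P| .$$

*Proof.* Let $Y=|S\cap P|\,\mathbf 1[S\cap\Gamma=\emptyset]$. By (P2), $\sum_{y\in P}\alpha(|x-y|)\le C\mu(s)$ for every $x\in P$. Summing (P5) gives
$$\mathbf EY\ge c\mu(s)\mathbf E\lambda^2,\qquad \mathbf EY^2\le C\mu(s)^2\mathbf E\lambda^2 .$$
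The first claim follows from $(\mathbf EY)^2\le\mathbf P[Y>0]\,\mathbf EY^2$. The second follows by taking $\Gamma=\emptyset$. ∎

## 5. Inspecting a Few Cores

Fix $\ell$ and $n=(L/\ell)^2$. All our bounds on clues are trivial for bounded $n$, so we assume that $n$ exceeds a large constant. Choose $s$ between $\max(\ell,s_0)$ and twice that number, with $L/2s$ an integer. Then $n\asymp(L/s)^2$ and $L\ge100s$.

The grid $2s\mathbb Z^2$ divides the pixels into *tiles* $P_i=B(z_i,s)$. Let $J$ index the tiles that meet $R$, so that $|J|\le Cn$. The distance between two tiles means the distance between their centres. For $i\in J$ put
$$B_i=B(z_i,3s),\qquad A_i=B(z_i,9s)\setminus B(z_i,5s).$$

Let $Z_i=1$ if $A_i$ contains a white circuit around $B_i$. A black crossing is too long to fit inside such a circuit, and it cannot pass through it. So $B_i$ is irrelevant when $Z_i=1$.

Thus any family of tiles at mutual distance at least $20s$ gives a system of shutters, each closed with probability at least $p_0$. In such a system, **no window of diameter $\ell$ meets both a ring and a core.**

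**Definition 5.1.** A random set $\mathcal F\subseteq J$ is *$p$-scattered* if:

1. its members are always at mutual distance at least $20s$;
2. each $i\in J$ belongs to it with probability at least $p$;
3. the events $\{i\in\mathcal F\}$ are jointly independent over any set of tiles at mutual distance at least $40s$.

Such sets exist with an absolute constant $p>0$. Mark each tile with probability $1/2$, independently, and keep the marked tiles that have no other marked tile at distance less than $20s$.

**5.2 Inspection Theorem.** *Let $\mathcal F$ be $p$-scattered and independent of $X$, and let $F$ be the union of its cores. Let $\mathcal U\subseteq\mathcal F$ be random, with $\mathbf E|\mathcal U|\le\varepsilon n$. Suppose that $X_F$ is uniform given $(\mathcal F,\mathcal U,X_{F^c})$. If $V$ is the union of the cores indexed by $\mathcal F\setminus\mathcal U$, then*
$$\operatorname{cl}(\mathcal F,\mathcal U,X_{V^c})\le C_p\,(\varepsilon+1/n)^{\eta/10}.$$

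The difficulty is that the visible part of the figure might reveal which cores matter. Step 1 below rules this out. It is a mean square comparison of conditional and unconditional arm probabilities, in the spirit of [17].

*Proof.* Constants may depend on $p$. Write $\mu=\mu(L)$, and take $S$ independent of $\mathcal F$. Let $U$ be the union of the cores in $\mathcal U$.

Call a tile *interior* if its core lies in the square. Let $R^\circ$ be the union of the interior tiles, and $F^\circ$ the union of those that belong to $\mathcal F$. Then $|R\setminus R^\circ|\le CsL$.

Put $\omega=(\mathcal F,\mathcal U,X_{F^c})$. Given $\omega$, regard $f$ as a function of $X_F$, and let $S_\omega$ be its spectral sample. By (F1),
$$\operatorname{cl}(\mathcal F,\mathcal U,X_{V^c})=\mathbf P[S_\omega\subseteq U]-\mathbf P[S=\emptyset]. \tag{5.1}$$
By (F3), $(\mathcal F,S_\omega)$ has the law of $(\mathcal F,S\cap F)$. By (F2), for $x\in F$,
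$$\mathbf P[x\in S_\omega\mid\omega]=q_x:=\mathbf P[x\text{ is pivotal}\mid\mathcal F,X_{F^c}].$$

**Step 1: the numbers $q_x$ are spread out.** We claim that
$$\mathbf E\sum_{x\in F^\circ}q_x^2\le CL^2\alpha(L)^2. \tag{5.2}$$

Fix $\mathcal F$, an interior $i\in\mathcal F$, and $x\in P_i$. If $x$ is pivotal, then four alternating paths run from $x$ to distance $s$, and $B_i$ is pivotal. The first event depends only on pixels inside $B_i$, and the second only on pixels outside it. Hence
$$q_x\le\alpha(s)\lambda_i,$$
where $\lambda_i$ is the variable of (P5) for $Q=B_i$ and $\Gamma=F\setminus B_i$. Lemma 4.2 now gives, for this fixed $\mathcal F$,
$$\sum_{x\in P_i}\mathbf Eq_x^2\le Cs^2\alpha(s)^2\;\mathbf P[S\cap P_i\ne\emptyset,\ S\cap(F\setminus B_i)=\emptyset].$$

The events on the right are disjoint for different $i$. Each implies that $S$ is nonempty and meets at most one tile of $\mathcal F$.

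We now average over $\mathcal F$. Among any $k$ tiles, at least $k/400$ are at mutual distance at least $40s$. So the probability that at most one of the $k$ belongs to $\mathcal F$ is at most $Ce^{-ck}$. By (P4) with $\rho=2s$, the left side of (5.2) is at most
$$Cs^2\alpha(s)^2\Big(\frac{L\alpha(L)}{2s\,\alpha(2s)}\Big)^2\sum_{k\ge1}e^{C\log^2(k+2)-ck}.$$
The series converges, and $\alpha(2s)\asymp\alpha(s)$ by (P2). This proves (5.2).

**Step 2: the spectral sample has many points in $F^\circ$.** Let $0<\tau<1$ and $t=p\tau\mu/4$. We claim that
$$\mathbf P[S\ne\emptyset,\ |S\cap F^\circ|<t]\le C\tau^{1/2}+Cn^{-\eta/2}\tau^{-2}. \tag{5.3}$$
The event on the left falls into three cases.

*Case 1: $0<|S|<\tau\mu$.* This has probability at most $C\tau^{1/2}$, by (P3).

*Case 2: $|S\setminus R^\circ|\ge\tau\mu/2$.* Since $f$ is monotone, (F2) gives
$$\sum_x\mathbf P[x\in S]^2=\mathbf P[|S|=1]\le CL^2\alpha(L)^2 .$$
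The inequality is (P4) with $k=1$ and $\rho=L/\lfloor L\rfloor$. By Cauchy–Schwarz,
$$\mathbf E|S\setminus R^\circ|\le C\sqrt{sL}\,L\alpha(L)=C\sqrt{s/L}\;\mu .$$
So this case has probability at most $C\sqrt{s/L}/\tau$.

*Case 3: $|S\cap R^\circ|\ge\tau\mu/2$ but $|S\cap F^\circ|<t$.* Given such an $S$, the variable
$$|S\cap F^\circ|=\sum_{i\text{ interior}}|S\cap P_i|\,\mathbf 1[i\in\mathcal F]$$
has mean at least $2t$. Each indicator is independent of all but boundedly many of the others, so the variance is at most $C\sum_{i\text{ interior}}|S\cap P_i|^2$.

By Lemma 4.2 and (P3), this last sum has expectation at most $C\mu(s)\mu$. Chebyshev's inequality and (P2) bound the probability of this case by
$$\frac{C\mu(s)}{\tau^2\mu}\le\frac{C(s/L)^\eta}{\tau^2}.$$

Since $\eta\le1/2$ and $s/L\le Cn^{-1/2}$, the three cases together give (5.3).

**Step 3: conclusion.** If $S_\omega\subseteq U$, then either $|S_\omega\cap F^\circ|<t$ or $|S_\omega\cap F^\circ\cap U|\ge t$.

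The first event has probability at most $\mathbf P[S=\emptyset]$ plus the right side of (5.3). For the second, $U$ is determined by $\omega$. Markov's inequality, Cauchy–Schwarz and (5.2) therefore bound its probability by
$$\frac1t\,\mathbf E\sum_{x\in F^\circ\cap U}q_x
\le\frac1t\,(\mathbf E|U|)^{1/2}\Big(\mathbf E\sum_{x\in F^\circ}q_x^2\Big)^{1/2}
\le\frac{C\sqrt{\varepsilon L^2}\;L\alpha(L)}{t}
\le\frac{C\sqrt\varepsilon}{\tau}.$$

By (5.1), the clue is at most
$$C\big(\tau^{1/2}+n^{-\eta/2}\tau^{-2}+\varepsilon^{1/2}\tau^{-1}\big).$$
We may assume that $\delta=\varepsilon+1/n$ is less than 1. Taking $\tau=\delta^{\eta/5}$ makes each term at most $\delta^{\eta/10}$. ∎

**Corollary 5.3.** *Let $\mathcal G$ be $p$-scattered and independent of $X$. For each value of $\mathcal G$, let $M$ be a message of cost at most $H$ for the corresponding system of shutters. Then*
$$\mathbf E_{\mathcal G}\operatorname{cl}(M,X_B,X_D)\le C_p\Big(\frac{H+1}n\Big)^{\eta/40}.$$

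*Proof.* Apply the Masking Theorem for each value of $\mathcal G$. The resulting $\mathcal F$ keeps each $i\in\mathcal G$ independently with probability $\mathbf P[Z_i=1]\ge p_0$. So it is $pp_0$-scattered and independent of $X$.

Statement 2 of that theorem gives the uniformity of $X_F$ required in Theorem 5.2. Statement 3 gives $\mathbf E|\mathcal U|\le\varepsilon n$ with $\varepsilon=C\sqrt{H/n}$.

The conditional expectation of $f$ given $(\mathcal F,\mathcal U,X_{V^c})$ is its average over the colourings of $V$, whether or not $\mathcal G$ is also given. We may therefore average statement 4 over $\mathcal G$, and then apply Jensen's inequality and Theorem 5.2. ∎

## 6. Proof of the Crossing Theorem

Take $\mathcal G$ to be the scattered set constructed after Definition 5.1, and fix its value. Any local sum of diameter $\ell$ splits as
$$T=T'(X_A,X_D)+T''(X_B,X_D),$$
where $T'$ collects the windows that meet a ring. Given $X_D$, the two terms are independent.

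In each part we construct a cheap message from which the receiver can recover the observation, exactly or with high probability.

**Part (a).** Send $M=T'$. Writing $\operatorname{Ent}$ for entropy, its cost is
$$\operatorname{Ent}(T'\mid X_D)=\operatorname{Ent}(T\mid X_B,X_D)\le H.$$
Since $T$ is a function of $(M,X_B,X_D)$, Corollary 5.3 applies.

**Part (b).** The weights may have unlimited precision, so we send quantiles. Put
$$\Theta_j=\theta_j-T''_j,\qquad G_j(u)=\mathbf P[\Theta_j<u\mid X_D],\qquad K=\lceil n\rceil .$$
The $j$th element outputs $\mathbf 1[\Theta_j<T'_j]$. Send
$$M_j=\lfloor KG_j(T'_j)\rfloor\qquad(1\le j\le r),$$
at total cost at most $r\log(K+1)$. The receiver forms
$$\Phi'_j=\mathbf 1[G_j(\Theta_j)<M_j/K].$$

Fix $X_A$ and $X_D$. If $\Theta_j\ge T'_j$, then $G_j(\Theta_j)\ge M_j/K$, and the receiver is right. So an error requires both $\Theta_j<T'_j$ and $G_j(\Theta_j)\ge M_j/K$.

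If some value of $\Theta_j$ has these two properties, let $u$ be the least one. The probability of error is then at most
$$G_j(T'_j)-G_j(u)\le G_j(T'_j)-M_j/K<1/K.$$
Hence $\mathbf P[\Phi'\ne\Phi]\le r/n$.

Let $g=f-\mathbf Ef$ and $h(\Phi)=\mathbf E[g\mid\Phi]$, with $h=0$ on values that $\Phi$ never takes. Both $g$ and $h$ are bounded by 2 in absolute value. Therefore
$$\operatorname{cl}(\Phi)=\mathbf E[g\,h(\Phi)]\le\mathbf E[g\,h(\Phi')]+\frac{8r}n\le2\sqrt{\operatorname{cl}(M,X_B,X_D)}+\frac{8r}n .$$
We may assume $r\le n$. Averaging over $\mathcal G$ and applying Corollary 5.3 gives (b).

**Part (c).** We use subtractive dither [14]. Let $Y_j$ be the largest point of the progression $\theta_j+\xi_j+w_j\mathbb Z$ that lies strictly below $T_j$.

The errors $e_j=T_j-Y_j$ are uniform on $(0,w_j]$, and are independent of each other and of $X$. The number $Y_j$ determines $\xi_j$, by reduction modulo $w_j$. It also determines the $j$th output, which is 1 exactly when $Y_j\ge\theta_j+\xi_j$.

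Send $M_j=T'_j-e_j$. The receiver recovers $Y_j=M_j+T''_j$, and hence $(\xi,\Phi_\xi)$.

To bound the cost, put $v_j=\mathbf E\operatorname{Var}(T'_j\mid X_D)$. Conditional independence of $T'_j$ and $T''_j$ gives $v_j\le\operatorname{Var}T_j\le w_j^2/\sigma^2$. Differential entropy is subadditive, and for a given variance it is largest for a Gaussian. So
$$I(M;X_A\mid X_D)\le\sum_j\Big[\tfrac12\log\big(2\pi e\,(v_j+w_j^2/12)\big)-\log w_j\Big]\le Cr\log(2/\sigma).$$
Corollary 5.3 completes the proof. ∎

Corollary 5.3 places no linearity condition on the message. It therefore applies to other devices as well.

**Corollary 6.1.** *Suppose an algorithm with $b$ bits of memory receives the positions and colours of the pixels once, in uniformly random order. Its output has clue at most $C((b+1)/N)^c$.*

*Proof.* Fix the algorithm's own random choices. Take $\ell=1$, so that $s$ is bounded. Give all pixels independent uniform arrival times in $[0,1]$.

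Keep those tiles of $\mathcal G$ whose entire ring arrives before time $1/2$ and whose entire core arrives after it. The resulting set is $p$-scattered for an absolute $p>0$.

For these shutters, let the message consist of the arrival times and the memory at time $1/2$. The times are independent of $X$, so the cost is at most $b\log2$. The receiver knows the colour of every pixel still to arrive, and can finish the computation. Now apply Corollary 5.3. ∎

## 7. Machines That Succeed

For $\ell=1$, one element per pixel computes $f$. This remains true if the thresholds are placed anywhere in $[0,1/2)$. So Theorem 2.3(c) has the right order for linear threshold machines. We now show that the dependence on $\ell$ in (a) and (b) is also right.

**Theorem 7.1.** *Let $1\le\ell\le L$ and $n=(L/\ell)^2$.*

1. *Some local sum of diameter $\ell$ and entropy $O(n)$ determines $f$.*
2. *Some machine of diameter $\ell$ and rank $O(n\log^2(2n))$ computes $f$ with error probability at most $1/n$.*

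*Proof.* If $\ell$ is below a large constant, read every pixel. Otherwise put $a=\ell/20$, and let $X^*$ be the black region inside the square.

For each grid point $z\in a\mathbb Z^2\cap[0,L]^2$, let $\Delta_z=z+[-2a,2a]^2$. A *strand at $z$* is a component of $X^*\cap\Delta_z$ that meets the boundary of $\Delta_z$ and comes within distance $a$ of $z$. Number the $k_z$ strands at $z$ by a fixed rule.

The *record* at $z$ lists:

* the numbers $k_{z'}$ for all grid points $z'$ within distance $4a$ of $z$;
* which strands at $z$ intersect which strands at these points;
* which strands at $z$ touch the left side or the right side of the square.

It depends on a window of diameter at most $12a+2\le\ell$.

The records determine $f$. Every point of a crossing lies in a strand, because the crossing cannot stay inside one $\Delta_z$. Finitely many closed strands thus cover this connected path, and so a chain of intersecting strands joins the two sides. Conversely, any such chain contains a crossing.

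Different strands at $z$ use different pixels, because the intersection of a pixel with $\Delta_z$ and the square is convex. Each strand crosses the annulus of radii $a$ and $2a$. By (P1) and the van den Berg–Kesten inequality [6],
$$\mathbf P[k_z\ge k]\le q^k$$
for a constant $q<1$.

A record whose numbers are all at most $k$ has a self-delimiting description of $O((k+1)^2)$ bits. Each record therefore has bounded entropy. Encode the records as integers, each in its own coordinate. Their list is then a local sum with values in a power of $\mathbb Z$, and it has entropy $O(n)$. This proves the first statement.

With probability at least $1-1/n$, every $k_z$ is at most $C\log(2n)$. In that case each record fits in $O(\log^2(2n))$ bits. Each bit is a threshold element with a single window, which proves the second statement. ∎

## 8. Conclusion

Minsky and Papert limited what each feature may see, and Abelson limited how many sums may be formed. For the crossing of a random figure, the two limits combine in one relation. Up to logarithmic factors, the number of threshold elements times the area of a window must reach the area of the retina. Below that point the machine has a vanishing advantage over chance, and above it a machine can be almost always right.

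The result also gives a precise instance of Abelson's closing conjecture. On this problem, $N^{7/8+o(1)}$ adaptively chosen looks at single pixels achieve what $o(N/\log N)$ fixed linear threshold elements cannot even approximate.

We have not removed the logarithm from Theorem 2.3(b), although part (c) shows that only exceptional thresholds could exploit it. We have also not treated machines that may reset their weights a bounded number of times, or features of bounded order and unlimited diameter. In both of those cases the message would depend on the cores, and the Masking Theorem does not apply as it stands.

## References

1. H. Abelson, *Computational geometry of linear threshold functions*, MIT A.I. Memo 376, 1976.
2. I. Benjamini, G. Kalai and O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, *Publ. Math. IHÉS* 90 (1999), 5–43.
3. R. D. H. Cung, A. Girish and E. Telatar, On the optimality of truncation among binary linear sketches, arXiv:2611.03979.
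4. P. Galicza and G. Pete, Sparse reconstruction in spin systems I: iid spins, arXiv:2010.10483.
5. C. Garban, G. Pete and O. Schramm, The Fourier spectrum of critical percolation, *Acta Math.* 205 (2010), 19–104; arXiv:0803.3750.
6. G. Grimmett, *Percolation*, 2nd ed., Springer, 1999.
7. H. D. Gröger and G. Turán, On linear decision trees computing Boolean functions, *ICALP*, 1991.
8. S. Kannan, E. Mossel, S. Sanyal and G. Yaroslavtsev, Linear sketching over $\mathbb F_2$, *Computational Complexity Conference*, 2018.
9. K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24 (1996), 857–866.
10. M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
11. N. Nisan, The communication complexity of threshold gates, in *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.
12. Y. Peres, Noise stability of weighted majority, arXiv:math/0412377.
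13. O. Schramm and J. Steif, Quantitative noise sensitivity and exceptional times for percolation, *Ann. of Math.* 171 (2010), 619–672.
14. L. Schuchman, Dither signals and their effect on quantization noise, *IEEE Trans. Commun. Technol.* 12 (1964), 162–165.
15. S. Smirnov, Critical percolation in the plane: conformal invariance, Cardy's formula, scaling limits, *C. R. Acad. Sci. Paris* 333 (2001), 239–244.
16. S. Smirnov and W. Werner, Critical exponents for two-dimensional percolation, *Math. Res. Lett.* 8 (2001), 729–744.
17. H. Vanneuville, Quantitative quenched Voronoi percolation and applications, arXiv:1806.08448.
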